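\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bfL}{\mathbf L}
\newcommand{\bfd}{\mathbf d}
\newcommand{\bfk}{\mathbf k}
\newcommand{\bfe}{\mathbf e}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\scrN}{\mathscr N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Os}{O^*(\eta)}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
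\newtheorem{lemma}[theorem]{Lemma}

\title{Nearly optimal overall error rates for the training of\\ deep neural networks of bounded width via\\ stochastic gradient descent with random initialisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Lipschitz regression on the $d$-dimensional unit cube with deep ReLU networks of a fixed, sufficiently large width. Stochastic gradient descent (SGD) is started from $K$ independent uniformly distributed parameter vectors, all layers are trained with one constant learning rate in exact arithmetic, and the iterate of least empirical risk is returned. We determine the best worst-case $L^2$-error of this algorithm as a function of $K$: up to powers of $\ln\ln K$ it is $(\ln K)^{-2/d}$. The lower bound holds for all depths, learning rates, and numbers of steps. Random search, on which the existing overall error analysis of this algorithm rests, cannot do better than $(\ln K)^{-1/d}$. More precisely, at depth $\bfL$, with a suitable learning rate and polynomially many steps and samples, $\exp(C\bfL\ln\bfL)$ initialisations yield the optimal approximation rate $\bfL^{-2/d}$ up to logarithms, whereas with $\exp(\bfL/C)$ initialisations the error does not tend to zero. The minimax rate in the sample size is attained at the same time, up to logarithms. The main step is to construct a bit extraction network which SGD can still train after every parameter has been perturbed by an inverse polynomial amount.
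\end{abstract}

\begin{center}
overall error analysis, stochastic gradient descent, random initialisation,\\ bit extraction, strong convergence, lower bounds
\end{center}

\tableofcontents

\section{Introduction}

The error of a trained deep neural network (DNN) has three sources: the architecture may be unable to represent the target function, the sample is finite, and the optimisation method may miss the good parameters. Jentzen \& Welti~\cite{JW}, building on Beck, Jentzen, \& Kuckuck~\cite{BJK}, controlled all three in the probabilistically strong sense for the following algorithm. One draws $K$ parameter vectors uniformly from a cube, runs stochastic gradient descent (SGD) from each of them, and returns the iterate of least empirical risk. Their proof uses only the $K$ starting points. It therefore analyses random search, called the Minimum Monte Carlo method in~\cite{JW}, and the authors expect the resulting speed to be far from optimal. Cheridito, Jentzen, \& Rossmannek~\cite{CJR} then showed that, at bounded width, $K$ has to grow exponentially with the depth. Two questions remain. What is the true order of the error in terms of $K$? And do the gradient steps improve on the random search which precedes them?

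In this article we answer both questions for DNNs of bounded width. The upper bound is the following result, which leaves the algorithm of \cite[Theorem~1.1]{JW} unchanged and only specifies its hyperparameters and mini-batches.

\begin{theorem}\label{thm:upper}
For every $d\in\N$ there exists $w_0\in\N$ such that for all integers $w\ge w_0$ and all $c\in[2,\infty)$, $L\in[0,\infty)$ there exists $C\in[3,\infty)$ with the following property. For every integer $\bfL\ge C$ there is a learning rate $\gamma\in[\bfL^{-C},1]$ for which the following holds.

Let $M,K,N\in\N$ with $N\ge\bfL^{22}$. Let $\scrN_\theta\colon[0,1]^d\to[0,1]$, $\theta\in\R^\bfd$, be the fully connected ReLU network with layer dimensions $(d,w,\dots,w,1)\in\N^{\bfL+1}$ and output clipped to $[0,1]$, and let $\cG$ be a generalised gradient of $(\theta,x,y)\mapsto|\scrN_\theta(x)-y|^2$ with respect to $\theta$ (cf.\ Definition~\ref{def:DNN}). Let $(X_i,Y_i)$, $i\le M$, be i.i.d.\ with values in $[0,1]^d\times[0,1]$, and let $\cE\colon[0,1]^d\to[0,1]$ satisfy $\cE(X_1)=\E[Y_1|X_1]$ a.s.\ and $|\cE(x)-\cE(x')|\le L\|x-x'\|_1$ for all $x,x'$. Let $\Theta_{k,0}$, $k\le K$, be uniformly distributed on $[-c,c]^\bfd$, let $I_{k,n}$, $k\le K$, $n\le N$, be uniformly distributed on $\{1,\dots,M\}$, assume that these variables and the sample are mutually independent, and let
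\begin{equation}\label{eq:SGD}
\Theta_{k,n}=\Theta_{k,n-1}-\gamma\,\cG(\Theta_{k,n-1},X_{I_{k,n}},Y_{I_{k,n}}).
\end{equation}
Let $\bfk$ be a random index which minimises $\sum_{i=1}^M|\scrN_{\Theta_{k,n}}(X_i)-Y_i|^2$ among all $(k,n)\in\{1,\dots,K\}\times\{0,\dots,N\}$ with $\|\Theta_{k,n}\|_\infty\le c$. Then
\begin{equation}\label{eq:upper}
\E\Bigl[\int_{[0,1]^d}|\scrN_{\Theta_\bfk}(x)-\cE(x)|^2\,\P_{X_1}(\mathrm dx)\Bigr]
\le C\Bigl[\frac{(\ln\bfL)^2}{\bfL}\Bigr]^{4/d}+\frac{C\bfL^2}{M}+2\exp\bigl(-K\bfL^{-C\bfL}\bigr).
\end{equation}
\end{theorem}

No assumption is made on the distribution of $X_1$. The three summands in~\eqref{eq:upper} belong to approximation, generalisation, and optimisation. The first corresponds to an $L^2$-error of order $\bfd^{-2/d}$ up to logarithms, since $\bfd$ is proportional to $\bfL$. This is the rate of Yarotsky~\cite{Y18}. It is the square of the rate $\bfd^{-1/d}$ that is possible when the parameters depend continuously on the target~\cite{DHM}. With $\bfL\approx M^{d/(2d+4)}$ the first two summands give the minimax $L^2$-rate $M^{-1/(d+2)}$ of Stone~\cite{Stone} up to logarithms, using $o(\sqrt M)$ parameters. The third summand is negligible once $\ln K\ge2C\bfL\ln\bfL$. The next result shows that the size of the network and the number of initialisations cannot be reduced substantially.

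\begin{theorem}\label{thm:lower}
Let $d,w\in\N$, let $\cL$ be the set of functions $[0,1]^d\to[0,1]$ which are $1$-Lipschitz with respect to $\|\cdot\|_1$, and let $\|\cdot\|$ be the $L^2$-norm for Lebesgue measure on $[0,1]^d$. There exists $c_0>0$ such that the following holds for all $K\ge16$.
\begin{enumerate}[(i)]
\item For every fully connected clipped ReLU architecture with $\bfd$ parameters,
\[\textstyle\sup_{\cE\in\cL}\inf_{\theta\in\R^\bfd}\|\scrN_\theta-\cE\|\ge c_0(\bfd^2\ln\bfd)^{-1/d}.\]
\item Let the depth $\bfL$ be arbitrary and let all hidden widths be at most $w$. Consider $K$ runs of a training method whose initial parameters are independent and have symmetric continuous distributions. Assume that the method never changes a layer $l\in\{2,\dots,\bfL-1\}$ whose weights and biases are all negative. If $\hat f_\cE$ is the realisation of any one of the iterates obtained for the target $\cE$, then
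\[\textstyle\sup_{\cE\in\cL}\E\|\hat f_\cE-\cE\|\ge c_0(\ln K)^{-2/d}(\ln\ln K)^{-1/d}.\]
If $\bfL\ge2+2^{w(w+1)}\ln(2K)$, then the left-hand side is at least $1/8$.
\item If $f_1,\dots,f_K$ are random functions whose distribution does not depend on $\cE$, then
\[\textstyle\sup_{\cE\in\cL}\E\bigl[\min_{k\le K}\|f_k-\cE\|\bigr]\ge c_0(\ln K)^{-1/d}.\]
\end{enumerate}
\end{theorem}

Backpropagation returns zero for a layer as in (ii). Hence (ii) covers SGD, momentum SGD, and Adam without weight decay, for all learning rates, batch sizes, and numbers of steps. Theorem~\ref{thm:lower} combines known tools, in particular the argument of~\cite{CJR}. Its purpose is to show that Theorem~\ref{thm:upper} closes the gap.

\begin{corollary}\label{cor:sharp}
Let $d\in\N$, $w\ge w_0$, $c\ge2$, and let $\cG$ be given by backpropagation. Let $e_K$ be the infimum over $\bfL,M,N,\gamma$ of the supremum, over all distributions with $\cE\in\cL$, of the square root of the left-hand side of~\eqref{eq:upper}. Then there exists $C$ such that for all $K\ge C$
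\[
C^{-1}(\ln K)^{-2/d}(\ln\ln K)^{-1/d}\le e_K\le C(\ln K)^{-2/d}(\ln\ln K)^{6/d}.
\]
\end{corollary}

Thus, up to logarithms in the exponent, accuracy $\varepsilon$ costs $\exp(\varepsilon^{-d/2})$ initialisations with SGD at bounded width. Without SGD it costs at least $\exp(\varepsilon^{-d})$ initialisations, whatever the architecture. For comparison, the bound of \cite[Theorem~1.1]{JW} is at best of order $(\ln K)^{-1/(4d)}$, and it requires growing width. Improvements which still use only the starting points, such as Jentzen \& Riekert~\cite{JR}, are limited by item~(iii).

Let us explain the difficulty. A network with the rate $\bfL^{-2/d}$ stores about $\bfL$ bits in each of about $\bfL$ weights, and it is exponentially sensitive to its parameters. Guessing such a network, or a decoder of exponential accuracy from which to start training, takes $\exp(\bfL^2)$ trials. We can afford to guess only $O(\ln\bfL)$ bits per parameter, so even the weights which ought to vanish are merely polynomially small. Our construction rests on the observation that the resulting errors need not be small, provided that they are reproducible. SGD writes each digit through the same perturbed decoder which later reads it. To make the errors reproducible, the network first contracts all inputs from one grid cell to exponentially close states. A chain of damping layers removes the exponential size of the gradient. A clock, itself driven by SGD, releases the digits from coarse to fine. The samples which drive the clock are routed around the decoder and leave it exactly unchanged.

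Bit extraction goes back to Bartlett, Maiorov, \& Meir~\cite{BMM}. The approximation results based on it~\cite{Y18,Nagler} and their statistical consequences~\cite{KL,Nagler} concern best approximants and empirical risk minimisers, and leave the optimisation aside. Convergence proofs for gradient methods from random initialisation typically use wide networks (cf., e.g., \cite{ZCZG,ZWLYZ} and the account in~\cite{JWYZ}), while inactive neurons lead to negative results~\cite{LSSK,CJR,DJR}. The idea of designing a network so that SGD executes a program is due to Abbe \& Sandon~\cite{AS}. Goel, Kakade, Kalai, \& Zhang~\cite{GKKZ} find such a program by random restarts in an architecture with shared weights. Yarotsky~\cite{Y24} constructs two-parameter models, which are not neural networks, for which gradient flow learns most high-dimensional targets from coarse to fine while one parameter serves as a clock. Our separation of the value of a digit from its gradient resembles the straight-through estimator~\cite{BLC}, although we use true gradients. We are not aware of an earlier result which determines the order of the error of the algorithm of~\cite{JW} in terms of $K$.

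We emphasise the scope of these results. As in~\cite{JW}, arithmetic is exact. The learning rate is chosen in dependence on the architecture, and the exponent $22$ is not optimised. The successful initialisations are rare, as they have to be by Theorem~\ref{thm:lower}(ii), so the results do not describe a typical run. We make no claim about the optimal number of initialisations when the width grows.

Section~\ref{sec:basics} collects notation and two elementary facts on DNNs. Section~\ref{sec:appgen} treats the approximation and the generalisation error. Section~\ref{sec:opt} contains the construction and the analysis of SGD. Section~\ref{sec:overall} proves Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:sharp}.

\section{Basics on deep neural networks}\label{sec:basics}

We fix the description of DNNs and record how they behave under rescaling and under small perturbations. Vectors carry the maximum norm and matrices the induced operator norm, unless indicated otherwise. We write $\sigma(t)=\max\{t,0\}$.

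\subsection{Clipped DNNs and rescaling of neurons}

\begin{definition}\label{def:DNN}
For layer dimensions $(l_0,\dots,l_\bfL)$ with $l_0=d$, $l_\bfL=1$ let $\bfd=\sum_il_i(l_{i-1}+1)$ and let $\theta\in\R^\bfd$ list the entries of $W_i\in\R^{l_i\times l_{i-1}}$ and $B_i\in\R^{l_i}$. Put $h_0=x$, $h_i=\sigma(W_ih_{i-1}+B_i)$ for $i<\bfL$, and
\[\scrN_\theta(x)=\max\{0,\min\{1,W_\bfL h_{\bfL-1}+B_\bfL\}\}.\]
A hidden neuron is \emph{on} if its preactivation is positive and \emph{off} if it is negative. A \emph{generalised gradient} is a Borel function $\cG(\theta,x,y)$ which equals $\nabla_\theta|\scrN_\theta(x)-y|^2$ whenever every hidden neuron is on or off and $\scrN_\theta(x)\in(0,1)$.
\end{definition}

This includes backpropagation and every Borel choice of the generalised gradients of~\cite{JW}. The following consequence of positive homogeneity is well known.

\begin{lemma}\label{lem:scale}
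Assign a positive scale to every hidden neuron and the scale $1$ to the inputs and the output. Let $\tilde\theta$ arise from $\theta$ by multiplying each weight from a neuron of scale $s$ to a neuron of scale $s'$ by $s'/s$, where a bias is treated as a weight with $s=1$. Then $\scrN_{\tilde\theta}=\scrN_\theta$. A gradient step for $\tilde\theta$ with learning rate $\gamma$ corresponds to a gradient step for $\theta$ in which this weight has learning rate $\gamma(s/s')^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
By induction over the layers, each activation is multiplied by its scale. Write $\tilde\theta=D\theta$ with $D$ diagonal. The loss $\ell$ satisfies $\ell(D\theta)=\ell(\theta)$, so that $\nabla\ell(\tilde\theta)=D^{-1}\nabla\ell(\theta)$ and $D^{-1}(\tilde\theta-\gamma\nabla\ell(\tilde\theta))=\theta-\gamma D^{-2}\nabla\ell(\theta)$.
\end{proof}

\subsection{Perturbation of well-conditioned DNNs}

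\begin{lemma}\label{lem:stable}
Let $P\ge10$. Consider $D\le P$ consecutive ReLU layers of width at most $P$, the last of which may be affine, with parameters $\theta^\circ$ and a fixed input $h_0$. Assume that $\|\theta^\circ\|\le P$, that $\|h_l\|\le P$ and $\|\partial h_l/\partial h_k\|\le P$ for all $0\le k\le l\le D$, and that all preactivations of ReLU neurons have modulus at least $1/2$. If $\|\theta-\theta^\circ\|\le\eta\le P^{-8}$, then the same neurons are on for $\theta$ and $\theta^\circ$. Moreover, the preactivations, the matrix $\partial h_D/\partial h_0$, and the derivative of $h_D$ with respect to any parameter change by at most $P^7\eta$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Throughout this proof let $S_l$ be the diagonal $0$--$1$ matrix of the activation pattern of $\theta^\circ$ in layer $l$, and evaluate the perturbed network with these patterns frozen. The matrices $J_l=S_lW_l$ change by at most $P\eta$. Expanding a product $J_l\cdots J_{k+1}$ according to the number of perturbed factors shows that it changes by at most $P((1+P^2\eta)^D-1)\le2P^4\eta$. Next, the identity
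\[\textstyle h_l-h_l^\circ=\sum_{k\le l}J_l\cdots J_{k+1}S_k\bigl[(W_k-W_k^\circ)h_{k-1}^\circ+B_k-B_k^\circ\bigr]\]
gives $\|h_l-h_l^\circ\|\le4P^4\eta$. Hence the preactivations change by at most $8P^6\eta+2P^2\eta\le P^7\eta<1/2$, and the frozen patterns are the true ones. Finally, a derivative with respect to a parameter of layer $l$ is a column of $J_D\cdots J_{l+1}S_l$ multiplied by $1$ or by an entry of $h_{l-1}$. It thus changes by at most $8P^5\eta$.
\end{proof}

\section{Analysis of the approximation and the generalisation error}\label{sec:appgen}

The networks found by SGD will be essentially constant on the cells of a randomly shifted grid. In Lemma~\ref{lem:approx} we bound the risk of such functions. Lemma~\ref{lem:gen} is a standard localised generalisation bound (cf.\ \cite[Chapter~11]{GKKW}). Both lemmas use the sample of Theorem~\ref{thm:upper}, whose empirical measure we denote by $\mu_M$.

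\begin{definition}\label{def:grid}
Let $q\ge2$ be an integer and $\xi\in[0,1)$. The \emph{cells} are the level sets of the map
\[[0,1]^d\ni x\mapsto\iota(x)=\textstyle\sum_{i=1}^dq^{i-1}\lfloor(q-1)x_i+\xi\rfloor\in\{0,\dots,q^d-1\}.\]
For a probability measure $\mu$ on $[0,1]^d\times[0,1]$ let $\cR_\mu(f)=\int|f(x)-y|^2\,\mathrm d\mu$, and let $\cR_\mu^{q,\xi}$ be the minimum of $\cR_\mu$ over all functions which are constant on each cell.
\end{definition}

\begin{lemma}\label{lem:approx}
Let $\Delta=Ld/(q-1)$ and $Z=\int_0^1\max\{\cR_{\mu_M}^{q,\xi}-\cR_{\mu_M}(\cE),0\}\,\mathrm d\xi$. Then $\E[Z]\le2\Delta^2+1/M$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Fix $\xi$ and let $f$ be constant on each cell and agree with $\cE$ at one of its points. Then $|f-\cE|\le\Delta$ and
\[\textstyle\cR_{\mu_M}(f)-\cR_{\mu_M}(\cE)\le\Delta^2+\frac2M\sum_{i=1}^M(f-\cE)(X_i)\,(\cE(X_i)-Y_i).\]
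The summands are independent, centred, and bounded by $\Delta$. The expected positive part is therefore at most $\Delta^2+2\Delta/\sqrt M\le2\Delta^2+1/M$. Now integrate over $\xi$.
\end{proof}

\begin{lemma}\label{lem:gen}
There exists $C$, depending only on $d,w,c$, such that every random $\Theta\in[-c,c]^\bfd$ satisfies
\[\E\|\scrN_\Theta-\cE\|_{L^2(\P_{X_1})}^2\le2\,\E[\cR_{\mu_M}(\scrN_\Theta)-\cR_{\mu_M}(\cE)]+C\bfL^2/M+6\bfL^{-4}.\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
By \cite[Corollary~2.37]{BJK}, all $\theta,\theta'\in[-c,c]^\bfd$ satisfy $\sup_x|\scrN_\theta(x)-\scrN_{\theta'}(x)|\le\bfL(\max\{w,d\}+1)^\bfL c^{\bfL-1}\|\theta-\theta'\|$. Hence these networks have a uniform $\bfL^{-4}$-net $\mathcal F$, consisting of networks, with $\ln|\mathcal F|\le C\bfL^2$. For $f\in\mathcal F$ put $V=(f(X_1)-Y_1)^2-(\cE(X_1)-Y_1)^2$ and $v_f=\|f-\cE\|_{L^2(\P_{X_1})}^2$. Then $|V|\le1$, $\E[V]=v_f$, and $\E[V^2]\le4v_f$. Using $e^t\le1+t+t^2$ for $|t|\le1$ we obtain $\E[e^{-V/8}]\le e^{-v_f/16}$. Independence and Jensen's inequality then give
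\[\textstyle\E\max_{f\in\mathcal F}\bigl[v_f/2-\cR_{\mu_M}(f)+\cR_{\mu_M}(\cE)\bigr]\le8\ln|\mathcal F|/M.\]
Passing from $\scrN_\Theta$ to a nearest element of $\mathcal F$ changes the bracket by at most $3\bfL^{-4}$.
\end{proof}

\section{Analysis of the optimisation error}\label{sec:opt}

The main result of this section, Theorem~\ref{thm:run}, provides a random starting point, independent of the data, from which SGD succeeds even after a perturbation of inverse polynomial size. We construct it in Subsections~\ref{sub:programs}--\ref{sub:scales}. In Subsections~\ref{sub:blocks}--\ref{sub:tracking} we compare SGD with an explicit idealised process, and in Subsections~\ref{sub:prob}--\ref{sub:risk} we estimate the probability of failure and the risk.

\begin{theorem}\label{thm:run}
For every $d\in\N$ there exists $w_0$ such that for all $w\ge w_0$ there exists $C$ with the following property. For every $\bfL\ge C$ there are an integer $m\in[\bfL/(C(\ln\bfL)^2),\bfL]$, a number $\gamma\in[\bfL^{-C},1]$, and random variables $\xi$ and $\theta^*$, with $\xi$ uniformly distributed on $[0,1)$ and $\theta^*\in[-3/2,3/2]^\bfd$, such that the following holds for $q=\lfloor m^{2/d}\rfloor$.

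Let $\mu$ be any probability measure on $[0,1]^d\times[0,1]$ and let $\zeta\in\R^\bfd$ be any vector with $\|\zeta\|\le\bfL^{-C}$. Run SGD with learning rate $\gamma$ from $\theta^*+\zeta$, using in each step one independent sample from $\mu$. Then, with probability at least $3/4$, the iterates number $0,\dots,m^{22}$ lie in $[-2,2]^\bfd$, and all but at most $m^{20}$ of them have risk $\cR_\mu$ at most $\cR_\mu^{q,\xi}+20m^{-4}$.
\end{theorem}

Throughout this section $m$ is a large integer and
\begin{gather*}
\alpha=m^{-5},\quad\beta=m^{-14},\quad N_0=m^{22},\quad\rho=m^{-40},\quad\Lambda=m^{70},\quad U=\Lambda^2,\\
\eta=\Lambda^{-C_1},\qquad G=\Lambda^{C_2},\qquad\gamma=\Lambda^2/(2G^2).
\end{gather*}
We write $O(t)$ for a quantity of norm at most $Ct$, and $\Os$ for a quantity of norm at most $\Lambda^C\eta$. In these symbols, and in bounds of the form $\Lambda^C$, the constant $C$ depends only on $d$ and $w$ and not on $C_1,C_2$. We first choose $C_1$ so large that the finitely many expressions $\Os$ below are at most $\Lambda^{-3}$. Then we choose $C_2$ large, and finally we let $m$ be large.

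Write $\iota(x)=(j-1)m+(b-1)$ with $j,b\in\{1,\dots,m\}$. We call $j=j(x)$ the \emph{row} and $b$ the \emph{column} of the cell $(j,b)$. One weight will store the $m$ values of a column, row $j$ corresponding to its $j$-th digit in base $\Lambda$. A point $x$ is \emph{safe} if $\dist((q-1)x_i+\xi,\Z)\ge2\rho$ for all $i$. Besides $\xi$, the construction uses thresholds $t_k$, uniformly distributed on $[k-1/2,k]$, and offsets $s_k$, uniformly distributed on $[0,1]$, for $k\in\{1,\dots,m\}$. All these variables are independent.

\subsection{Register programs}\label{sub:programs}

A program acts on a vector $z\in\R^r$ of \emph{registers}, where $r-d$ is an absolute constant. Two of the registers are called $g$ and $z_0$. The register $z_0$ is never assigned a value other than $0$, apart from the effect of (F) below. A layer of neurons represents $z$ by the activations $h_i=z_i+U$. There are four instructions, in which $\ell$ is an affine function and $\ell(z)>0$ is called a \emph{test}:
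\[
\text{(A) } z\leftarrow Az+a,\qquad
\text{(T) } z\leftarrow z+\one[\ell(z)>0]u,\qquad
\text{(S) } z_i\leftarrow\one[\ell(z)>0]z_i,\qquad
\text{(F) } z\leftarrow z+g\vartheta.
\]
An execution is \emph{regular} if all registers stay in $[1-U,U-1]$, all tests satisfy $|\ell(z)|\ge\rho$, and $g\in\{0,1\}$, $z_0=0$ before each (F).

Instruction (A) takes one layer. For (T) and (S), the first layer copies $h$ and contains the two neurons $n_\pm=\sigma(\ell(z)/\rho\pm1/2)$. In a regular execution $t=n_+-n_-$ is locally constant and equals $\one[\ell(z)>0]$, and both neurons are off if the test fails. For (T) the second layer is $\sigma(h+tu)$. For (S) the second layer copies the other registers and contains $p=\sigma(h_i-3U(1-t))$ and $p'=\sigma(t+1)$, and the third layer represents the new $z_i$ by $\sigma(p+U(2-p'))$. For (F), the first layer copies $h$ and contains the \emph{gate} $\sigma(2h_g-(2+1/U)h_0)$, whose value is $g$. The second layer adds $\vartheta$ times the gate to $h$. Thus $\vartheta\in\R^r$ consists of outgoing weights of the gate. In a regular execution all preactivations have modulus at least $1/2$, and the activation pattern is determined by the outcomes of the tests and the values of $g$.

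A constant number of instructions implements a comparison of integers or a conditional affine assignment. In a conditional branch which is not taken, we replace the arguments of the tests by harmless constants. For $u\in(0,4\Lambda)$, the instructions
\[(u,n)\leftarrow(u,n)+\one[u>2^i](-2^i,2^i),\qquad i=\lceil\log_2(4\Lambda)\rceil,\dots,0,\]
started with $n=0$, produce $u-\lfloor u\rfloor$ and $\lfloor u\rfloor$. They are regular if $\dist(u,\Z)\ge\rho$, and their outcomes are determined by $\lfloor u\rfloor$. Applied to $u+1/2$ they round an approximate non-negative integer, with derivative zero.

A \emph{block} is a program which begins and ends with a clean-up. The clean-up rounds the integer registers among the inputs, respectively the outputs, of the block, and sets all registers which are not inputs, respectively outputs, to $0$.

\subsection{Construction of the DNN}\label{sub:network}

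We use integer registers $j,b,\chi,v,\kappa$, real registers $y,\tau$, and a constant number of auxiliary registers. The unit vectors of $y$ and $\tau$ are $\bfe_y$ and $\bfe_\tau$, and $\Pi=\bfe_y\bfe_y^\top$. The vectors $\vartheta^\I,\vartheta^\II,\vartheta^1,\dots,\vartheta^m$ below are called \emph{fast}, and all other parameters are called \emph{slow}.

\begin{description}[leftmargin=1.5em]
\item[Input block.] Load $x$ and compute its cell $(j,b)$. Set $\tau\leftarrow0$, $g\leftarrow1$, $z\leftarrow z+g\vartheta^\I$. Compute $a=1+\sum_{k=1}^m\one[\tau>t_k]$ and $\chi=\one[a\in\{j,m+1\}]$. If $\chi=1$, set $\tau\leftarrow0$. The outputs are $j,b,\chi,\tau$.
\item[Memory lane.] This consists of $3m$ blocks with inputs and outputs $j,b,\chi,y$, in the following order.
\begin{itemize}
\item $m$ \emph{idle blocks}: $y\leftarrow1$.
\item \emph{Look-up block} $k$, for $k=1,\dots,m$:
\[g\leftarrow\one[j=k],\quad y\leftarrow y+\one[g>\tfrac12]s_k,\quad g\leftarrow\one[b=k],\quad z\leftarrow z+g\vartheta^k.\]
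\item \emph{Expansion block} $k$, for $k=1,\dots,m$: if $k\le j$, then $y\leftarrow\Lambda y-\lfloor\Lambda y\rfloor$.
\end{itemize}
\item[Control block.] The inputs are $j,\chi,y,\tau$. Set $g\leftarrow1$, $z\leftarrow z+g\vartheta^\II$. Then proceed as follows.
\begin{itemize}
\item If $\chi=0$, set $v\leftarrow m^2$, $y\leftarrow-\beta\tau$, $\kappa\leftarrow1$.
\item If $\chi=1$, set $v\leftarrow\lfloor(m^2+1)y\rfloor$ and then $y\leftarrow\alpha y$. Set $\kappa\leftarrow2m$ if $\tau>t_m$, and $\kappa\leftarrow j+1$ otherwise.
\end{itemize}
The outputs are $v,\kappa,y$.
\item[Damping block] $k$, for $k=1,\dots,2m$, with inputs and outputs $v,\kappa,y$: if $k\le\kappa$, then $y\leftarrow\Lambda^{-2}y$.
\item[Output block.] Set $y\leftarrow\Lambda^{-1}+(1-2\Lambda^{-1})v/m^2+y$. The final affine layer returns $h_y-h_0$.
\end{description}

The memory lane is used only if $\chi=1$. In parallel to it we place a \emph{bypass lane} of the same depth, which copies all registers. After the input block comes an entry layer, whose neurons $\sigma(h_i-4U(1-\chi))$ feed the memory lane and whose neurons $\sigma(h_i-4U\chi)$ feed the bypass lane. Every later neuron of either lane, with bias $B$ say, receives the weight $-(1+|B|)$ from the neuron representing $z_0$ in the preceding layer of the other lane. Consequently, all neurons of one lane are off, with preactivations at most $-1$, and the other lane works as described. A merging layer adds corresponding neurons of the two lanes and feeds the control block. We speak of \emph{memory mode} if $\chi=1$ and of \emph{bypass mode} if $\chi=0$.

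The width needed is at most $w_0=2(r+2)$. Surplus neurons are kept off by the bias $-1$ in the first hidden layer, and by the weight $-1$ from the neurons representing $z_0$ in later layers. All weights which have not been mentioned are $0$. For large $m$, all parameters are bounded by $\Lambda^5$.

\subsection{Choice of the scales}\label{sub:scales}

We now insert layers which merely copy $h$, with zero biases, and assign scales as in Lemma~\ref{lem:scale}. The two lanes have the same scale in each layer. Each instruction starts and ends at scale $1$.

In each of the at most three layers of (A), (T), or (S), the scale drops by the factor $\Lambda^5$. Afterwards, $O(\ln m)$ copy layers raise it back to $1$, by a factor of at most $3/2$ per layer. The first hidden layer and the entry layer are treated in the same way. Before an instruction (F), copy layers raise the scale to $4G$ at the same speed. In the first layer of (F) the gate has scale $G$ and all other neurons have scale $\sqrt G$. The second layer has scale $1$.

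There are $O(m\ln m)$ instructions, so the depth is at most $C_3m(\ln m)^2$ for some constant $C_3$. Given $\bfL$, let $m$ be the largest integer with $C_3m(\ln m)^2\le\bfL$, and add copy layers of scale $1$ to the input block to reach depth $\bfL$. Then $\bfL\le m^2$ for large $\bfL$.

Let $\theta^\circ$ be the parameter vector of this network with all fast vectors equal to $0$, and let $\theta^*$ be its rescaled version. By construction $\|\theta^*\|\le3/2$. Every ratio $s/s'$ in Lemma~\ref{lem:scale} is at most $G$, and it is at most $4\sqrt G$ except for the outgoing weights of gates. Those outgoing weights of gates which do not belong to a fast vector lead to neurons which are off whenever the gate is on, so they are never updated in the situations below.

From now on we work in the unscaled coordinates and denote the SGD iterates in these coordinates by $\Theta_n$. For large $C$ in Theorem~\ref{thm:run}, we obtain the following.
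\begin{equation}\label{eq:rates}
\begin{gathered}
\|\Theta_0-\theta^\circ\|\le\eta/2,\qquad\text{fast vectors have learning rate }\Lambda^2/2,\\
\text{slow parameters have learning rates at most }8\Lambda^2/G.
\end{gathered}
\end{equation}

\subsection{Estimates for perturbed blocks}\label{sub:blocks}

In memory mode we count the entry layer as part of the input block and the merging layer as part of the control block. In bypass mode we regard everything from the input to the end of the control block as one block. Neurons of the unused lane and surplus neurons are omitted from the Jacobians.

\begin{lemma}\label{lem:blocks}
Let the slow parameters be within $\eta$ of those of $\theta^\circ$, and let the fast vectors have norm at most $2m$. Evaluate a block at an input for which its program, with these fast vectors, is regular.
\begin{enumerate}[(i)]
\item The activation pattern is that of the program. The output and its derivatives with respect to the input and the parameters are those of the program up to $\Os$, and they are bounded by $\Lambda^C$.
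\item In memory mode, the Jacobian with respect to the input is $\Os$ for an idle block. It is $\lambda\Pi+\Os$ for the look-up, expansion, control, and damping blocks, where, respectively,
\[\lambda=1,\qquad\lambda=\Lambda^{\one[k\le j]},\qquad\lambda=\alpha,\qquad\lambda=\Lambda^{-2\one[k\le\kappa]}.\]
The formula for the damping blocks also holds in bypass mode. A product of consecutive Jacobians of the latter kinds equals $(\prod\lambda)(\Pi+\Os)$.
\item The derivative of look-up block $k$ with respect to $\vartheta^k$ is $\Pi+\Os$ if $k=b$, and it is exactly $0$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
In a regular execution, instructions (T) and copy layers have the identity as Jacobian. Each block contains only a bounded number of other instructions, and each of its layers has a Jacobian of norm at most $\Lambda^C$. Hence all Jacobians between two layers of a block are bounded by $\Lambda^C$, and Lemma~\ref{lem:stable} applies with $P=\Lambda^C$. The preactivations of the omitted neurons also change by $\Os$ only, so these neurons stay off. This proves (i).

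Rounded registers and outcomes of tests have derivative zero, and the clean-ups remove all other registers. The Jacobians of the programs are therefore $0$ and $\lambda\Pi$, respectively. Since $\lambda\ge\Lambda^{-2}$, we have $\lambda\Pi+\Os=\lambda(\Pi+\Os)$. As $\Pi^2=\Pi$ and there are $O(m)$ factors, (ii) follows. The same reasoning gives (iii), since the gate is off if $k\ne b$.
\end{proof}

\subsection{Comparison of SGD with an idealised process}\label{sub:tracking}

In the remainder of this section $(X_n,Y_n)$ is the sample used in the step from $\Theta_{n-1}$ to $\Theta_n$. Define the \emph{ideal clock} $\tau_n$ and the \emph{stage} $a_n$ by $\tau_0=0$ and
\[
a_n=1+\textstyle\sum_{k=1}^m\one[\tau_n>t_k],\qquad
\tau_n=\tau_{n-1}+\beta(1-Y_n)\one\bigl[a_{n-1}\notin\{j(X_n),m+1\}\bigr].
\]
The clock is non-decreasing, is bounded by $m+\beta$, and skips no stage. Let $T_j=\inf\{n\le N_0\colon a_n=j\}$, with $\inf\emptyset=\infty$. These quantities do not depend on the offsets $s_k$. Let $\mathcal A$ be the event that $X_1,\dots,X_{N_0}$ are safe and that $|\tau_n-t_k|\ge2\rho$ for all $n\le N_0$ and $k\le m$.

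Let $j\le m$ with $T_j<\infty$ and let $b\le m$. The \emph{reference run} of the cell $(j,b)$ is the evaluation of the memory lane alone, with the parameters $\Theta_{T_j}$, at the exact input which has these values of $j$ and $b$, has $\chi=1$, and has all other registers equal to $0$. Let $y_0^{j,b}$ be the value of $y$ after the look-up blocks, and let $y_k^{j,b}$ be its value after expansion block $k$. Put $Q(u)=\lfloor(m^2+1)u\rfloor/m^2$. Define $u_{T_j}^{j,b}=y_j^{j,b}$ and, for $n>T_j$,
\begin{equation}\label{eq:u}
u_n^{j,b}=u_{n-1}^{j,b}-\alpha\bigl(Q(u_{n-1}^{j,b})-Y_n\bigr)\one\bigl[a_{n-1}=j,\ X_n\text{ lies in the cell }(j,b)\bigr].
\end{equation}

Let $\omega=\alpha/(m^2(m^2+1))$. Let $\mathcal B_j$ be the event that $T_j=\infty$ or that, for all $b\le m$, $k\in\{1,\dots,j\}$, and $n\in\{T_j,\dots,N_0\}$,
\begin{equation}\label{eq:B}
\dist(\Lambda y_{k-1}^{j,b},\Z)\ge3\rho,\qquad
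\dist\Bigl(y_j^{j,b}+\alpha\sum_{T_j<i\le n}Y_i\one[X_i\text{ lies in }(j,b)],\ \omega\Z\Bigr)\ge3\rho.
\end{equation}
The values of $\alpha Q$ and the jump points of $Q$ belong to $\omega\Z$. Hence, on $\mathcal B_j$, every $u_n^{j,b}$ has distance at least $3\rho$ from the jump points of $Q$. Moreover, if $u_{T_j}^{j,b}\in(0,1)$, then $u_n^{j,b}$ stays in $(0,1)$. Indeed, the steps are shorter than $1/(m^2+1)$, and $Q$ equals $0$ and $1$ on the first and the last of its intervals of constancy in $[0,1)$. Thus in this case
\begin{equation}\label{eq:urange}
u_n^{j,b}\in[3\rho,1-3\rho].
\end{equation}

Let $\varepsilon_n=(n+1)m^{-68}$, so that $\varepsilon_n=o(\rho)$ for $n\le N_0$. We say that $(H_n)$ holds if $\Theta_n$ has the following three properties.
\begin{enumerate}[(a)]
\item The slow parameters are within $\eta$ of those of $\theta^\circ$.
\item $\vartheta_n^\I$ and $\vartheta_n^\II$ are within $\varepsilon_n$ of $\tau_n\bfe_\tau$, and $\|\vartheta_n^b\|\le2/\Lambda$ for all $b\le m$.
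\item For all $j,b\le m$ with $T_j\le n$, the slow parameters of the memory lane are within $\eta\Lambda^{-j}$ of their values at time $T_j$, and
\[\bigl\|\vartheta_n^b-\vartheta_{T_j}^b-\Lambda^{-j}(u_n^{j,b}-u_{T_j}^{j,b})\bfe_y\bigr\|\le\Lambda^{-j}\varepsilon_n.\]
\end{enumerate}

\begin{lemma}[Forward pass]\label{lem:forward}
Assume $\mathcal A$, assume $(H_0),\dots,(H_n)$, and assume $\mathcal B_j$ for all $j\le m$ with $T_j\le n$. Let $x$ be a safe point of the cell $(j,b)$. Then, with the parameters $\Theta_n$, every block receives an input for which its program is regular, and $\scrN_{\Theta_n}(x)\in(0,1)$. Furthermore:
\begin{enumerate}[(i)]
\item If $a_n\notin\{j,m+1\}$, then the network is in bypass mode and $\scrN_{\Theta_n}(x)=1+O(1/\Lambda)$.
\item Otherwise it is in memory mode and $\scrN_{\Theta_n}(x)=Q(u_n^{j,b})+O(1/\Lambda)$. Here $\kappa=j+1$ if $a_n=j$, and $\kappa=2m$ if $a_n=m+1$.
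\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:forward}]
Throughout this proof we omit the superscripts $j,b$. Tests which involve only integer registers have margins $1/2-O(\varepsilon_n)$ and cause no difficulty. By safety, (b), and $\mathcal A$, the input block is regular and computes $a=a_n$. In bypass mode this already shows that all blocks are regular, with $v=m^2$ and $\kappa=1$.

Consider memory mode, so that $T_j\le n$. The reference run is regular by~\eqref{eq:B}. It satisfies $y_0\in(1/2,5/2)$ and $y_k=\Lambda y_{k-1}-\lfloor\Lambda y_{k-1}\rfloor+\Os\in(0,1)$ for $1\le k\le j$. In particular, \eqref{eq:urange} holds. Let $z^{(i)}$ and $\tilde z^{(i)}$ be the states after the $i$-th block of the memory lane in the reference run and in the run for $(\Theta_n,x)$, respectively. We have $\|\tilde z^{(0)}-z^{(0)}\|=\Os$.

Suppose that block $i$ is regular in both runs and has the same outcomes of its tests. We first change its parameters along a segment, keeping the input $z^{(i-1)}$, and then change its input. The activation pattern remains the same, so Lemma~\ref{lem:blocks} and (c) give
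\begin{equation}\label{eq:difference}
\tilde z^{(i)}-z^{(i)}=J_i(\tilde z^{(i-1)}-z^{(i-1)})+\one[i=m+b](\Pi+\Os)(\vartheta_n^b-\vartheta_{T_j}^b)+\Lambda^{-j}\Os,
\end{equation}
where $J_i$ is the Jacobian of Lemma~\ref{lem:blocks}(ii). This applies to all idle and look-up blocks. The idle blocks have $\|J_i\|\le\Lambda^{-3}$, so after them the difference is at most $\Lambda^{-3m}+\Lambda^{-j}\Os$. Suppose that the first $k$ expansion blocks, where $0\le k\le j$, are also regular with the same outcomes in both runs. Iterating~\eqref{eq:difference} and using (c) once more, we find that the value $\tilde y_k$ of $y$ in the second run satisfies
\begin{equation}\label{eq:orbit}
\tilde y_k-y_k=\Lambda^{k-j}\bigl(u_n-u_{T_j}+O(\varepsilon_n)\bigr).
\end{equation}

We verify this supposition by induction over $k$. If $k<j$, then~\eqref{eq:orbit} for $k-1$ shows that $|\Lambda\tilde y_{k-1}-\Lambda y_{k-1}|\le2/\Lambda\le\rho$, and~\eqref{eq:B} applies. If $k=j$, then $\Lambda y_{j-1}=\lfloor\Lambda y_{j-1}\rfloor+u_{T_j}+\Os$, and hence
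\[\Lambda\tilde y_{j-1}=\lfloor\Lambda y_{j-1}\rfloor+u_n+O(\varepsilon_n).\]
By~\eqref{eq:urange}, this number has the same integer part as $\Lambda y_{j-1}$ and has distance at least $\rho$ from $\Z$. This completes the induction.

The remaining expansion blocks change $y$ by $\Os$, and $\vartheta^\II$ changes it by $O(\varepsilon_n)$. Thus the control block quantises the value $u_n+O(\varepsilon_n)$. Since $u_n$ has distance at least $3\rho$ from the jump points of $Q$, this is regular and gives $v=m^2Q(u_n)$. The register $\tau$ was cleared and now holds $\tau_n+O(\varepsilon_n)$. By $\mathcal A$, the test $\tau>t_m$ is regular and gives the stated $\kappa$.

In both modes $|y|\le\Lambda^{-2}+\Os$ after the damping blocks, and $v\in\{0,\dots,m^2\}$. The output therefore lies in $(0,1)$ and equals $v/m^2+O(1/\Lambda)$.
\end{proof}

\begin{proposition}\label{prop:tracking}
Let $n\le N_0$. Assume $\mathcal A$, and assume $\mathcal B_j$ for all $j\le m$ with $T_j<n$. Then $(H_0),\dots,(H_n)$ hold, and the rescaled versions of $\Theta_0,\dots,\Theta_n$ lie in $[-2,2]^\bfd$.
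\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:tracking}]
Property $(H_0)$ follows from~\eqref{eq:rates}. Let $1\le i\le n$ and assume $(H_0),\dots,(H_{i-1})$. Then Lemma~\ref{lem:forward} applies to step $i$ and to all earlier steps, so that $\cG$ is the true gradient in these steps. We estimate the increments in step $i$. Let $(j,b)$ be the cell of $X_i$ and let $R=\scrN_{\Theta_{i-1}}(X_i)-Y_i\in[-1,1]$. By~\eqref{eq:rates}, a fast vector $\vartheta$ changes by $-\Lambda^2R\,\nabla_\vartheta\scrN$. By Lemma~\ref{lem:blocks}(ii), the gradient of the output with respect to the output of the control block is $\Lambda^{-2\kappa}(\bfe_y+\Os)$.

\emph{Bypass mode.} All neurons of the memory lane are off, so none of its parameters changes. The program of the control block outputs $y=-\beta(\vartheta_\tau^\I+\vartheta_\tau^\II)$, and $\kappa=1$. Hence both $\nabla_{\vartheta^\I}\scrN$ and $\nabla_{\vartheta^\II}\scrN$ equal $-\beta\Lambda^{-2}\bfe_\tau+\Os$. Both vectors thus change by
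\[\beta(1-Y_i)\bfe_\tau+O(1/\Lambda)=(\tau_i-\tau_{i-1})\bfe_\tau+O(1/\Lambda).\]

\emph{Memory mode.} Now $\tau_i=\tau_{i-1}$ and $\kappa\ge j+1\ge2$. The gradient with respect to the output of any block of the memory lane is $O(\Lambda^{j-2\kappa})$. The vector $\vartheta^\II$ changes by $O(\Lambda^{2-2\kappa})=O(1/\Lambda)$. The vector $\vartheta^\I$ lies before an idle block and changes by $\Os$. The vectors $\vartheta^k$ with $k\ne b$ do not change, and
\[\nabla_{\vartheta^b}\scrN=\alpha\Lambda^{j-2\kappa}(\bfe_y+\Os).\]
If $a_{i-1}=j$, then $\kappa=j+1$, and Lemma~\ref{lem:forward} and~\eqref{eq:u} yield
\[\vartheta_i^b-\vartheta_{i-1}^b=\Lambda^{-j}\bigl[(u_i^{j,b}-u_{i-1}^{j,b})\bfe_y+O(1/\Lambda)\bigr].\]
For every $j'<j$ this increment is $\Lambda^{-j'}O(1/\Lambda)$, while $u^{j',b}$ does not change. If $a_{i-1}=m+1$, then $\kappa=2m$ and the increment is $O(\Lambda^{2-3m})$. This is $\Lambda^{-j'}O(1/\Lambda)$ for all $j'\le m$.

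\emph{Slow parameters.} In both modes all partial derivatives of the output are bounded by $\Lambda^C$. Those for the memory lane are bounded by $\Lambda^{C-a_{i-1}}$. By~\eqref{eq:rates} we may choose $C_2$ so that $N_0$ steps move a slow parameter by at most $\eta/2$, and so that the steps after $T_{j'}$ move a slow parameter of the memory lane by at most $\eta\Lambda^{-j'}$.

We now sum the increments over the first $i$ steps and use $O(1/\Lambda)\le m^{-68}$. This gives (a), (c), and the first part of (b). The bound on $\vartheta_i^b$ follows from (c) with $j=1$ and~\eqref{eq:urange}. Hence $(H_i)$ holds. Finally, every rescaled parameter moves by at most $\gamma G\Lambda^C$ per step. For large $C_2$ the total movement is at most $1/4$, and $\|\theta^*+\zeta\|\le7/4$.
\end{proof}

\subsection{Probability of a regular trajectory}\label{sub:prob}

It remains to see that the trajectory avoids the steep parts of the network. For the events $\mathcal B_j$ we use that the offset $s_j$ has no influence whatsoever before stage $j$, together with the usual counting of branches of an expanding map.

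\begin{lemma}\label{lem:prob}
It holds that $\P(\mathcal A\cap\mathcal B_1\cap\dots\cap\mathcal B_m)\ge1-O(m^{-7})$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
A given point fails to be safe with probability at most $4d\rho$. Next fix $k$, and consider the clock which ignores the thresholds $t_k,\dots,t_m$. It is independent of $t_k$, and it agrees with $\tau_n$ up to and including the first time at which $\tau_n>t_k$. Since $\tau_n$ is non-decreasing, the probability that $|\tau_n-t_k|<2\rho$ for some $n\le N_0$ is at most $8(N_0+1)\rho$. Hence $\P(\mathcal A^c)=O(mN_0\rho)$.

Now fix $j$ and all random variables except $s_j$. Suppose that $T_j<\infty$ and that $\mathcal A,\mathcal B_1,\dots,\mathcal B_{j-1}$ hold for one value of $s_j$. The offset $s_j$ occurs only in two outgoing weights of the neurons $n_\pm$ of one instruction (T), and these neurons are off unless the memory lane is evaluated for row $j$. By Proposition~\ref{prop:tracking} and Lemma~\ref{lem:forward}, they are off in the first $T_j$ steps and in the reference runs of the rows $1,\dots,j-1$. Outgoing weights of a neuron which is off enter neither the forward nor the backward pass. By induction over the steps, $\Theta_{T_j}-\theta^\circ$ is therefore the same for all values of $s_j$, and $\mathcal B_1,\dots,\mathcal B_{j-1}$ and $(H_{T_j})$ hold for all of them.

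Fix $b$ and regard $y_k=y_k^{j,b}$ as a function of $s_j$. For $0\le k\le j$ let $S_k$ be the set of $s_j\in[0,1]$ with $\dist(\Lambda y_{i-1},\Z)\ge3\rho$ for all $i\in\{1,\dots,k\}$. On $S_k$ we have $y_0\in(1/2,5/2)$ and $y_1,\dots,y_k\in(0,1)$. Thus the digits $\lfloor\Lambda y_0\rfloor,\dots,\lfloor\Lambda y_{k-1}\rfloor$ divide $S_k$ into at most $3\Lambda^k$ parts. On each part the activation pattern up to expansion block $k$ is fixed. By Lemma~\ref{lem:blocks}, $y_k$ coincides there with an affine function of $s_j$ of slope $\Lambda^k(1+\Os)\ge\Lambda^k/2$. Consequently, for every Borel set $E\subseteq[0,3]$, Lebesgue measure satisfies
\[|\{s_j\in S_k\colon y_k\in E\}|\le6|E|.\]
A violation of the first condition in~\eqref{eq:B} corresponds to a set $E$ of measure $O(\rho)$. The sums in the second condition do not depend on $s_j$, so for each $n$ a violation corresponds to a set $E$ of measure $O(\rho/\omega)$. We sum over the first violated $k$, over $n$, and over $b$ and $j$. The total probability is $O(m^3\rho+m^2N_0\rho/\omega)=O(m^{-7})$.
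\end{proof}

\subsection{The risk along the trajectory}\label{sub:risk}

\begin{proof}[Proof of Theorem~\ref{thm:run}]
Throughout this proof let $(X,Y)$ have distribution $\mu$ and be independent of the other variables. Given $\xi$, let $f_{j,b}$ be the conditional mean of $Y$ on the cell $(j,b)$, for cells of positive mass, and let $D_j=\E[(1-Y)\one[j(X)\ne j]\,|\,\xi]$. Call a cell \emph{heavy} if its mass is at least $m^{-6}$. A \emph{window} is an interval of steps in $\{1,\dots,N_0\}$. With probability $1-o(1)$, uniformly in $\mu$, the following statements hold.
\begin{enumerate}[(1)]
\item The points which are not safe have mass at most $m^{-4}$.
\item Every window of length $m^{13}$ contains at least $m^7/2$ samples from every heavy cell.
\item For every window and every heavy cell $(j,b)$, the labels $Y_{(1)},\dots,Y_{(\nu)}$ of the samples from this cell in this window satisfy $|\sum_{i=1}^\nu\alpha(1-\alpha)^{\nu-i}(Y_{(i)}-f_{j,b})|\le m^{-2}$.
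\item If $D_j\ge m^{-4}$, then $\sum_n(1-Y_n)\one[j(X_n)\ne j]\ge m^{15}/2$ over every window of length $m^{19}$.
\end{enumerate}
Indeed, (1) follows from Markov's inequality. The other statements follow from Hoeffding's inequality and a union bound over polynomially many choices. For (3) we condition on the cells of all samples and note that the squared weights sum to at most $\alpha$, which gives the bound $2e^{-2m}$. By Lemma~\ref{lem:prob}, for large $m$ the statements (1)--(4) and the events $\mathcal A,\mathcal B_1,\dots,\mathcal B_m$ hold simultaneously with probability at least $3/4$. We work on this event. By Proposition~\ref{prop:tracking}, the rescaled iterates lie in $[-2,2]^\bfd$ and Lemma~\ref{lem:forward} applies at all times.

The clock has to advance by at least $1/2-\beta$ to complete a stage, so every completed stage lasts at least $m^{13}$ steps. Since $|Q(u)-u|\le m^{-2}$ on $[0,1)$, an update in~\eqref{eq:u} has the form $u\leftarrow(1-\alpha)u+\alpha Y_n+\alpha\delta$ with $|\delta|\le m^{-2}$. Hence (2) and (3) show, for every heavy cell and all $n$ with $T_j+m^{13}\le n\le N_0$, that
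\begin{equation}\label{eq:accurate}
|Q(u_n^{j,b})-f_{j,b}|\le(1-\alpha)^{m^7/2}+3m^{-2}\le4m^{-2}.
\end{equation}
The cells which are not heavy have total mass at most $m^{-4}$. For a function $f$ which is constant on the cells, $\cR_\mu(f)-\cR_\mu^{q,\xi}$ is the sum over the cells of the mass times $(f-f_{j,b})^2$. If $a_n=m+1$, then Lemma~\ref{lem:forward}, (1), and~\eqref{eq:accurate} therefore give
\[\cR_\mu(\scrN_{\Theta_n})\le\cR_\mu^{q,\xi}+18m^{-4}+O(1/\Lambda).\]

It remains to count the unsuccessful times in a stage $j\le m$. If $D_j\ge m^{-4}$, then by (4) the clock would advance by $m/2$ in $m^{19}$ steps of this stage, whereas an advance by more than $3/2$ ends it. So the stage comprises at most $m^{19}$ times. If $D_j<m^{-4}$, then the output $1$ on the other rows contributes at most $\E[(1-Y)^2\one[j(X)\ne j]\,|\,\xi]\le D_j$ to the risk. By~\eqref{eq:accurate}, the risk is then at most $\cR_\mu^{q,\xi}+19m^{-4}+O(1/\Lambda)$ at all times of this stage except the first $m^{13}$. In total at most $m^{20}$ times violate the asserted bound.
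\end{proof}

\section{Analysis of the overall error}\label{sec:overall}

In Subsection~\ref{sub:upper} we transfer Theorem~\ref{thm:run} to uniform initialisation by a change of measure and combine it with Section~\ref{sec:appgen}. Subsection~\ref{sub:lower} contains the lower bounds.

\subsection{Strong error bound for SGD with random initialisation}\label{sub:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Throughout this proof let $m,q,\gamma,\xi,\theta^*$ be as in Theorem~\ref{thm:run}, let $C'$ be the constant of that theorem, and let $Z$ be as in Lemma~\ref{lem:approx}. We condition on the sample. Then each run in~\eqref{eq:SGD} is SGD with independent samples from $\mu_M$, and the runs are independent. Call a run \emph{successful} if one of its iterates number $0,\dots,m^{22}$ lies in $[-2,2]^\bfd$ and has empirical risk at most
\[\cR_{\mu_M}(\cE)+4Z+20m^{-4}.\]
This property depends only on the starting point and the indices drawn in the run. Note that $m^{22}\le N$.

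Let $\zeta$ be independent of the other variables and uniformly distributed on $[-\bfL^{-C'},\bfL^{-C'}]^\bfd$. By Markov's inequality, $\cR_{\mu_M}^{q,\xi}\le\cR_{\mu_M}(\cE)+4Z$ with probability at least $3/4$. Hence Theorem~\ref{thm:run} shows that a run started from $\theta^*+\zeta$ is successful with probability at least $1/2$. The vector $\theta^*+\zeta$ lies in $[-2,2]^\bfd$ and has a Lebesgue density bounded by $(\bfL^{C'}/2)^\bfd$. A run started uniformly in $[-c,c]^\bfd$ is therefore successful with probability at least
\[p=\tfrac12(c\,\bfL^{C'})^{-\bfd}\ge\bfL^{-C\bfL}.\]
The choice of $\bfk$, and the fact that all risks lie in $[0,1]$, imply
\[\E[\cR_{\mu_M}(\scrN_{\Theta_\bfk})-\cR_{\mu_M}(\cE)]\le4\,\E[Z]+20m^{-4}+e^{-Kp}.\]
For large $\bfL$ we have $q-1\ge m^{2/d}/2$, so Lemma~\ref{lem:approx} gives $\E[Z]\le Cm^{-4/d}+1/M$. Lemma~\ref{lem:gen} and the bound $m\ge\bfL/(C'(\ln\bfL)^2)$ now yield~\eqref{eq:upper}.
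\end{proof}

The only property of the initialisation used to bound $p$ is that each coordinate has a density bounded below on $[-2,2]$. The same lower bound on the success probability of a run thus holds for independent centred Gaussian coordinates whose variances do not depend on $\bfL$.

\subsection{Lower bounds}\label{sub:lower}

We use two known results. First, the pseudo-dimension of a clipped ReLU architecture with $\bfd$ parameters is at most $C\bfd^2$ for an absolute constant $C$ (see \cite{GJ} and \cite{BHLM}). Second, consider a class of $[0,1]$-valued functions of pseudo-dimension at most $V$. By Haussler~\cite{Haussler}, every subset which is $\varepsilon$-separated in $L^1$ of a probability measure has at most $e(V+1)(2e/\varepsilon)^V$ elements.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Throughout this proof let $r_q=1/(32(d+1)q)$ for $q\in\N$. Divide $[0,1]^d$ into $q^d$ congruent cubes, and let $\varphi_i$ be the distance in the maximum norm to the complement of the $i$-th cube in $\R^d$. Then $\int\varphi_i=q^{-d-1}/(2(d+1))$, and the sum of any subfamily of the $\varphi_i$ belongs to $\cL$. By the Varshamov--Gilbert bound there are at least $\exp(q^d/8)$ subfamilies, any two of which differ in at least $q^d/4$ members. This gives a set $\cL_q\subseteq\cL$ with at least $\exp(q^d/8)$ elements and with pairwise $L^1$-distances at least $4r_q$. Recall that $\|\cdot\|$ dominates the $L^1$-norm.

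Suppose that every element of $\cL_q$ is within distance $r_q$ of a network with the given architecture. These networks are then $2r_q$-separated, and the two quoted results imply $q^d\le C\bfd^2\ln(eq)$, where $C$ depends only on $d$. This is false for $q=\lceil(C'\bfd^2\ln\bfd)^{1/d}\rceil$ if $C'$ is large. Item (i) follows.

For (ii) we argue as in~\cite{CJR}. Each layer $l\in\{2,\dots,\bfL-1\}$ initially has only negative weights and biases with probability at least $2^{-w(w+1)}$, independently of the other layers. Such a layer outputs $0$ for every input, so all iterates of that run realise constant functions. If $\bfL\ge2+2^{w(w+1)}\ln(2K)$, then a given run has no such layer with probability at most $1/(2K)$. With probability at least $1/2$, therefore, $\hat f_\cE$ is constant. The function $\cE(x)=x_1$ has distance at least $1/4$ from every constant, which gives the bound $1/8$. If $\bfL$ is smaller, then $\bfd\le C\ln K$, and (i) gives the assertion.

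For (iii) let $q$ be minimal with $\exp(q^d/8)\ge2K$. Each $f_k$ has $L^1$-distance less than $2r_q$ from at most one element of $\cL_q$. By averaging over $\cL_q$, there is an $\cE\in\cL_q$ for which $\min_k\|f_k-\cE\|\ge2r_q$ with probability at least $1/2$. Since $q\le C(\ln K)^{1/d}$, this proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
The lower bound is Theorem~\ref{thm:lower}(ii), applied with $X_1$ uniformly distributed and $Y_1=\cE(X_1)$. For the upper bound let $C$ be the constant of Theorem~\ref{thm:upper} for $L=1$, and choose $\bfL=\lfloor\ln K/(2C\ln\ln K)\rfloor$, $M=\bfL^6$, and $N=\bfL^{22}$. For large $K$ we have $K\bfL^{-C\bfL}\ge\sqrt K$. The right-hand side of~\eqref{eq:upper} is then at most a constant multiple of $[(\ln\ln K)^3/\ln K]^{4/d}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AS} Abbe, E., and Sandon, C. Poly-time universality and limitations of deep learning. arXiv:2001.02992 (2020).
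\bibitem{BHLM} Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20 (2019).
\bibitem{BMM} Bartlett, P. L., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10 (1998).
\bibitem{BJK} Beck, C., Jentzen, A., and Kuckuck, B. Full error analysis for the training of deep neural networks. arXiv:1910.00121 (2019). Numbering as cited in~\cite{JW}.
\bibitem{BLC} Bengio, Y., L\'eonard, N., and Courville, A. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432 (2013).
\bibitem{CJR} Cheridito, P., Jentzen, A., and Rossmannek, F. Non-convergence of stochastic gradient descent in the training of deep neural networks. arXiv:2006.07075 (2020).
\bibitem{DHM} DeVore, R. A., Howard, R., and Micchelli, C. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63 (1989).
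\bibitem{DJR} Do, T., Jentzen, A., and Riekert, A. Non-convergence to the optimal risk for Adam and stochastic gradient descent optimization in the training of deep neural networks. arXiv:2503.01660 (2025).
\bibitem{GKKZ} Goel, S., Kakade, S., Kalai, A. T., and Zhang, C. Recurrent convolutional neural networks learn succinct learning algorithms. \emph{NeurIPS} (2022).
\bibitem{GJ} Goldberg, P. W., and Jerrum, M. R. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18 (1995).
\bibitem{GKKW} Gy\"orfi, L., Kohler, M., Krzy\.zak, A., and Walk, H. \emph{A Distribution-Free Theory of Nonparametric Regression.} Springer, 2002.
\bibitem{Haussler} Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69 (1995).
\bibitem{JR} Jentzen, A., and Riekert, A. Strong overall error analysis for the training of artificial neural networks via random initializations. arXiv:2012.08443 (2020).
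\bibitem{JW} Jentzen, A., and Welti, T. Overall error analysis for the training of deep neural networks via stochastic gradient descent with random initialisation. arXiv:2003.01291 (2020).
\bibitem{JWYZ} Jiao, Y., Wu, P., Yang, J. Z., and Zhang, P. Error analysis of deep learning. arXiv:2611.23321 (2026).
\bibitem{KL} Kohler, M., and Langer, S. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.} 49 (2021).
\bibitem{LSSK} Lu, L., Shin, Y., Su, Y., and Karniadakis, G. E. Dying ReLU and initialization: theory and numerical examples. \emph{Commun. Comput. Phys.} 28 (2020).
\bibitem{Nagler} Nagler, T. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693 (2026).
\bibitem{Stone} Stone, C. J. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10 (1982).
\bibitem{Y18} Yarotsky, D. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT} (2018).
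\bibitem{Y24} Yarotsky, D. Learnability of high-dimensional targets by two-parameter models and gradient flow. \emph{NeurIPS} (2024), arXiv:2402.17089.
\bibitem{ZWLYZ} Zhou, J., Wang, P., Lei, Y., Ying, Y., and Zhou, D.-X. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764 (2026).
\bibitem{ZCZG} Zou, D., Cao, Y., Zhou, D., and Gu, Q. Stochastic gradient descent optimizes over-parameterized deep ReLU networks. arXiv:1811.08888 (2018).
\end{thebibliography}

\end{document}
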